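\documentclass[amsmath,amssymb,aps,prl,reprint]{revtex4-2}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Exact Flow of the Phenomenological Renormalization Group in Gaussian Random Networks and Undersampled Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The phenomenological renormalization group looks for criticality in neural recordings by repeatedly merging the most correlated units. Its exponents are interpreted by comparison with simulations of recurrent networks. We solve the procedure exactly, at every fixed block size as the number $n$ of units grows, for populations with Gaussian loadings whose variance occupies of order $\log n$ modes. Within this class, the block variance is a pure power law if and only if the spectrum is flat. We prove that the long-window covariance of the linear rate network with independent Gaussian weights belongs to the class at its edge of instability. There the block variance follows a parameter-free curve, whose local exponent starts at about $1.78$ and increases strictly to $2$. At any fixed subcritical coupling the exponent is $1$. In contrast, independent Gaussian white noises observed for of order $\log n$ steps give exact power laws, with any exponent between $1$ and $2$.
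\end{abstract}

\maketitle

The proposal that neural populations work near a critical point \cite{Mora,Munoz} rests largely on scaling laws found in recordings. A widely used way to look for them is the phenomenological renormalization group (PRG) of Meshulam \emph{et al.} \cite{Meshulam}. It pairs the most correlated units, adds their activities, and repeats. The variance of a block of $K$ units is then fitted to $K^\alpha$. A value strictly between $1$ (independent units) and $2$ (identical units) is read as an anomalous critical exponent. Such values occur throughout the mouse brain and in simulations of linear random networks close to instability \cite{Morales}.

What these exponents mean is disputed. Similar scaling can come from latent inputs or non-critical dynamics \cite{Morrell,Nicoletti}; see also \cite{Simple}. Calvo, Martorell, Roig and Mu\~noz \cite{Calvo} sharpened the question with three observations. In simulated networks, $\alpha$ changes with the correlation time of the input. Uncoupled units acquire a non-trivial $\alpha$ when the record is short. Finally, pooled human fMRI data give $\alpha\approx1.79$, close to the long-window value of the simulated network, which they interpret as a sign of universality. To assess this one needs to know whether the model has a PRG exponent at all, and what it is.

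Theory has so far concentrated on the covariance spectrum. Hu and Sompolinsky obtained it for long time windows at fixed coupling \cite{HS}, and Zavatone-Veth for discrete-time dynamics \cite{ZV}. Feng proved a limit law for the variance-weighted equal-time spectrum of $N$ neurons at distances at least $N^{-1/2+\epsilon}$ from instability \cite{Feng}. We know of no derivation of the PRG output for these networks, or for undersampled noise. A single round of pairing resembles random coding, for which the relevant tool is optimal transport under an information constraint \cite{Shannon,Saldi,BaiWu,Janati}. The obstacle is iteration: after one round, the blocks have been selected using all the data and are no longer independent.

Here we obtain three results, all in the limit of many units at fixed block size. First, for Gaussian populations of logarithmic dimension we derive the complete PRG flow and classify its power laws. Second, we show that the Gaussian linear network has logarithmic dimension in a critical window. For non-symmetric weights and long time bins, this window contains the true edge of instability, where we find a parameter-free scaling curve that is not a power law. Third, we compute the scaling produced by limited sampling of independent Gaussian units, and show that it can reproduce the network's curve exactly.

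\vspace{0.15cm}

Let $\hat C$ be the correlation matrix of $n$ standardized units, with $n$ a power of two. For sets $A,B$ of units write $\hat C(A,B)=\sum_{i\in A,j\in B}\hat C_{ij}$. The PRG starts from singletons. In each step it merges the two available blocks with the highest score, sets them aside, and continues until all blocks are paired. The score may be the covariance $\hat C(A,B)$ or the corresponding correlation coefficient. Our results hold for both, with any rule for ties. After $k$ steps the blocks are binary trees of size $K=2^k$, with mean variance
\begin{equation}
M_2(K)=\frac Kn\sum_A\hat C(A,A).
\end{equation}

Put $L=\log n$. Limits of random quantities are in probability, and ``whp'' means with probability tending to one. Let $\sigma$ be a probability measure on $(0,\infty)$ with bounded support. We say that $\hat C$ has \emph{profile} $\sigma$ if there are weights $\lambda_a\ge0$ with sum one, and independent standard Gaussians $\xi_{ia}$ independent of the weights, such that:

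(i) $\sum_a\lambda_a\,\delta_{L\lambda_a}\to\sigma$ weakly;

(ii) with $u_i=(\sqrt{\lambda_a}\,\xi_{ia})_a$, we have $\hat C_{ij}-u_i\cdot u_j\to0$ uniformly over $i,j$ outside a random exceptional set of $o(n)$ units.

Thus $\lambda_a$ is the share of variance in mode $a$, and most of the variance lies in of order $\log n$ modes. Weighting modes by their variance follows \cite{Feng}.

To state the flow, define
\begin{equation}
J(\rho)=-\tfrac12\log(1-\rho^2),\quad
\varrho(t)=\frac{2t}{1+\sqrt{1+4t^2}}.
\end{equation}
Here $J$ is the mutual information of two Gaussians with correlation $\rho$, and $\varrho$ is the inverse function of $J'(\rho)=\rho/(1-\rho^2)$. Starting from $w_0=1$, set
\begin{equation}\label{flow}
\rho_k(\ell)=\varrho\big(\beta_k\ell\, w_k(\ell)\big),\quad
w_{k+1}=(1+\rho_k)\,w_k,
\end{equation}
where $\beta_k>0$ is fixed by
\begin{equation}\label{budget}
\int J(\rho_k(\ell))\,\frac{\sigma(d\ell)}{\ell}=1.
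\end{equation}
The integral is finite because $J(\varrho(t))\le t^2/2$. It increases continuously from $0$ to $\infty$ with $\beta_k$, so the solution is unique. Let $V_k=\int w_k\,d\sigma$.

\begin{theorem}[Exact flow]\label{T1}
If $\hat C$ has profile $\sigma$, then for every fixed $k$, as $n\to\infty$,
\begin{equation}
M_2(2^k)\to2^kV_k.
\end{equation}
Moreover, in all but a vanishing fraction of the blocks, any two units first joined at step $j+1$ have correlation $2^{-j}(V_{j+1}-V_j)+o(1)$.
\end{theorem}

Choosing a partner among $n$ candidates supplies $\log n$ nats of information, which is the content of Eq.~(\ref{budget}). Greedy pairing distributes this information optimally among the modes, and adding the partners amplifies each mode by $1+\rho_k$. The proof (App.~A) shows that the selection has no other effect at leading order, so that the step can be repeated.

The limiting slopes of $\log M_2$ against $\log K$ are the local exponents
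\begin{equation}
\alpha_k=1+\log_2(V_{k+1}/V_k).
\end{equation}
Define $R(m)=\sqrt{1-e^{-2/m}}$ for $m>0$, and $R(0)=1$.

\begin{theorem}[Classification]\label{T2}
If $\sigma$ is a point mass at $1/m$, then $\alpha_k=1+\log_2(1+R(m))$ for all $k$. For every other profile, $\alpha_k$ is strictly increasing. In all cases
\begin{equation}
\lim_{k\to\infty}\alpha_k=1+\log_2\big(1+R(m_*)\big),
\end{equation}
where $\ell_*=\max\operatorname{supp}\sigma$ and $m_*=\sigma(\{\ell_*\})/\ell_*$.
\end{theorem}

Within this class, an anomalous limiting exponent therefore requires a flat top of the spectrum. Any atomless profile flows to $\alpha=2$, whatever its power-law behavior. The proof is in App.~B.

We now turn to the linear firing-rate model of \cite{HS,Morales,Calvo},
\begin{equation}
\dot x=-x+gWx+\eta,\qquad x\in\mathbb R^N.
\end{equation}
In the non-symmetric case, the $W_{ij}$ are independent centered Gaussians of variance $1/N$, and $g_c=1$. In the symmetric case, $W$ is drawn from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/N$, and $g_c=1/2$. The inputs are independent Ornstein--Uhlenbeck processes with correlation time $\tau_c$, which may depend on $N$. With $A=I-gW$, the covariance of a stable network is proportional to
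\begin{equation}\label{cov}
C=\int (A+i\omega)^{-1}(A^T-i\omega)^{-1}\frac{d\omega}{1+\tau_c^2\omega^2}.
\end{equation}
White input is $\tau_c=0$. For $\tau_c=\infty$ we take the long-window covariance $C=A^{-1}A^{-T}$. Let $\hat C$ be the correlation matrix that $C$ gives to the first $n\le N$ neurons.

Let $X$ have the Fuss--Catalan law with moments $\E X^p=\frac1{2p+1}\binom{3p}{p}$. It has a density on $[0,27/4]$ \cite{Penson}.

\begin{theorem}[Networks]\label{T3}
Let $n\to\infty$ with $K$ fixed.

(a) For either ensemble, fixed $0\le g<g_c$ and any $\tau_c$, we have $M_2(K)\to K$.

(b) Let $W$ be non-symmetric, $\tau_c=\infty$, $g\uparrow1$ and
\begin{equation}
N(1-g^2)^2/\log n\to m\in(0,\infty].
\end{equation}
If $m<\infty$, the profile of $\hat C$ is the law of $X/m$. If $m=\infty$, then $M_2(K)\to K$.

(c) Let $W$ be symmetric and $\varepsilon=1-2g>0$. Suppose $N(2\varepsilon)^{3/2}/\log n\to m\in(0,\infty)$ and $1/(\varepsilon\tau_c)\to\kappa\in[0,\infty]$. If $\kappa<\infty$, the profile is the law of $\psi(t)/m$ under $\psi(t)\sqrt t\,dt/\pi$ on $t>0$, where
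\begin{equation}
\psi(t)=\frac{1+\sqrt{1+\kappa}}{(1+t)(1+\kappa+t)}.
\end{equation}
If $\kappa=\infty$, then $M_2(K)\to K$.

These statements also hold for the sample correlation matrix of $T$ independent Gaussian observations with covariance $C$, provided $T/\log n\to\infty$.
\end{theorem}

The proof occupies Apps.~C--E. The law of $X$ is what the equation of \cite{HS} gives as $g\to1$. The work in (b) is to establish it when only about $\log n$ eigenvalues matter. Part (c) makes precise the dependence on input correlations seen in \cite{Calvo} for symmetric networks. In this window it enters through $\varepsilon\tau_c$, and every fixed finite $\tau_c$ gives exponent $1$.

For non-symmetric weights, stability itself selects a value of $m$. The rightmost eigenvalue of $W$ has real part
\begin{equation}\label{edge}
1+\sqrt{\frac{\gamma_N}{4N}}+\frac{\mathcal G_N}{\sqrt{4N\gamma_N}},
\end{equation}
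where $2\gamma_N=\log N-5\log\log N-\log(2\pi^4)$ and $\mathcal G_N$ converges in law \cite{Akemann,CESX}. Hence the network with $g=1-\sqrt{c\log N/N}$ is whp stable for $c\ge1/8$ and whp unstable for $c<1/8$. At $c=1/8$ we have $N(1-g^2)^2\sim\frac12\log N$. The logarithm from the extreme eigenvalue thus cancels the logarithm from the choice of partners. Theorems~\ref{T1}--\ref{T3} with $m=1/2$ give the following.

\begin{corollary}[Edge of instability]
Let $W$ be non-symmetric, $\tau_c=\infty$, $n=N$ and $g=1-\sqrt{\log N/(8N)}$. At each fixed $K$, $M_2(K)$ converges to the value given by the flow of the law of $2X$. The local exponents increase strictly to $2$, starting from
\begin{equation}
\alpha_0=1+\log_2\big(1+\E\varrho(BX)\big),
\end{equation}
where $B$ solves $\E[J(\varrho(BX))/X]=2$.
\end{corollary}

Numerical evaluation gives $B\approx19.2$ and $\alpha_0\approx1.78$. This is close to the empirical value in \cite{Calvo}, but the closeness is not a quantitative test. Their value is a fit over several block sizes with $n=183$, and we prove no rate of convergence.

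The same flow describes limited sampling. Let the units be independent copies of a centered stationary Gaussian process, in discrete or continuous time. Assume its spectral density $S$ is bounded and $\int S\,d\omega/2\pi=1$. Let $\hat C$ be the sample correlation matrix of a record of length $T$.

\begin{theorem}[Independent units]\label{T4}
Suppose $T/\log n\to m\in(0,\infty]$. If $m<\infty$, the profile of $\hat C$ is the law of $S(\omega)/m$ under $S(\omega)\,d\omega/2\pi$. Every profile arises in this way for some continuous-time process. If $m=\infty$, then $M_2(K)\to K$ at each fixed $K$.
\end{theorem}

For discrete white noise, $S=1$ and the profile is a point mass. Hence $M_2(K)\to K^\alpha$ for every $K=2^k$, with
\begin{equation}
\alpha=1+\log_2\!\Big(1+\sqrt{1-e^{-2/m}}\Big).
\end{equation}
This takes every value in $(1,2)$. The hierarchical matrix of Theorem~\ref{T1} is diagonal in the Haar wavelet basis. Its eigenvalue of rank $r=2,4,\dots,K$ is here $(1-R(m))(K/r)^{\alpha-1}$. White noise therefore also produces a collapse of block spectra onto a power of $r/K$, a second PRG signature of criticality \cite{Meshulam}. The single largest sample correlation in this regime was studied in \cite{CaiJiang}.

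Exponential autocorrelation with time $\tau$, the continuous-time form of the example in \cite{Calvo}, gives the arcsine law on $[0,2\tau/m]$. Another choice of $S$ gives the law of $2X$. For that choice, independent units and the network at its edge have the same limiting correlation matrix inside blocks of every fixed size. The artifact disappears once $T\gg\log n$. That many independent samples also suffice to preserve the network's curve, so this comparison does not need $T>n$.

These results answer the question for the regimes of Theorem~\ref{T3}. The model has an explicit scaling function near instability, but its exponent $\lim_K\lim_n\log M_2(K)/\log K$ is $1$ or $2$. They do not decide whether the brain is critical. We have not treated block sizes growing with $n$, non-symmetric networks with finite $\tau_c$ as $g\to1$, non-Gaussian weights, or the dynamic exponent. Systems with spatial structure are also outside our assumptions. For data, the flow offers a baseline computed from the covariance spectrum alone, against which a measured PRG curve can be compared.

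\section*{End Matter}

\subsection{Appendix A: Iterated greedy pairing}

We prove Theorem~\ref{T1}. Constants $c,C>0$ may depend on $k$, $\sigma$ and a tolerance $\epsilon$, but not on $n$.

By passing to subsequences and conditioning, we may take the weights deterministic. Delete the modes with $L\lambda_a>\ell_*+1$, and keep finitely many of the others, all positive, with total weight $1-o(1)$. By Markov's inequality, the deleted part of $u_i$ has norm $o(1)$ for all but $o(n)$ units. So (i) and (ii) persist, and now $\lambda_a\le C/L$.

Call $q=\sum_a\lambda_aq_a$ \emph{regular} if the $q_a$ are independent and uniformly subexponential. Since $\sum_a\lambda_a^2\le C/L$, we have $\E e^{sL(q-\E q)}\le e^{Cs^2L}$ for small $|s|$. Chernoff's bound gives, for large $n$ and for $p\asymp n$ independent copies $q^{(i)}$,
\begin{align}
\Prob(|q-\E q|>\epsilon)&\le n^{-c},\label{c1}\\
\Prob\Big(\sum_{i\le p}|q^{(i)}-\E q|>\epsilon p\Big)&\le e^{-cnL}.\label{c2}
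\end{align}
All quadratic forms below are regular. In each of them, $q_a$ is a bounded linear combination of boundedly many products of two unit-variance Gaussians.

\emph{Reference laws.} Put $\lambda_{k,a}=\lambda_aw_k(L\lambda_a)$ and $\rho_{k,a}=\rho_k(L\lambda_a)$. Let $\mu_k$ be the centered Gaussian law with independent coordinates of variances $\lambda_{k,a}$. Let $\pi_k$ be the Gaussian coupling of two copies $v,v'$ that is independent across modes and has correlation $\rho_{k,a}$ in mode $a$. By Eq.~(\ref{flow}), $\rho_{k,a}/(1-\rho_{k,a}^2)=\beta_kL\lambda_{k,a}$. The density $f_k=d\pi_k/d\mu_k^{\otimes2}$ therefore satisfies
\begin{equation}\label{dens}
\log f_k=I_k+\beta_kL\Big[v\cdot v'-\frac{q_k(v)+q_k(v')}2\Big],
\end{equation}
where $I_k=\sum_aJ(\rho_{k,a})$ and $q_k(v)=\sum_a\rho_{k,a}v_a^2$. The functions $w_k$, $\rho_k$ and $J(\rho_k(\ell))/\ell$ are continuous on $[0,\ell_*+1]$. So (i) and Eq.~(\ref{budget}) give
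\begin{equation}\label{means}
\begin{gathered}
I_k/L\to1,\qquad \E|v|^2\to V_k,\\
\E q_k(v)=\E_{\pi_k}v\cdot v'\to c_k:=V_{k+1}-V_k.
\end{gathered}
\end{equation}

A level-$k$ block is a tuple of $2^k$ vectors $u_i$ in tree order, with normalized sum $v=2^{-k/2}\sum_iu_i$. Define laws on blocks by
\begin{equation}
Q_0=\mu_0,\qquad Q_{k+1}=f_k(v,v')\,Q_k\otimes Q_k.
\end{equation}
By induction, $v$ has law $\mu_k$ under $Q_k$, because $(v+v')/\sqrt2$ has law $\mu_{k+1}$ under $\pi_k$. Each half of a $Q_{k+1}$ block has law $Q_k$. The law $Q_k$ is Gaussian, independent across modes, and invariant under tree automorphisms. This invariance gives $\E[u_i\mid v]=2^{-k/2}v$. Given $(v,v')$, the two halves are independent, with their conditional laws under $Q_k$. Hence two leaves first joined at step $j+1$ satisfy
\begin{equation}\label{gram}
\E\,u_i\cdot u_{i'}\to2^{-j}c_j.
\end{equation}

\begin{lemma}\label{L1}
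Fix $\epsilon>0$ and draw $p=n/2^k$ independent vectors from $\mu_k$. For large $n$, with probability at least $1-e^{-cnL}$, every subset of at least $\epsilon p$ of them contains two with $v\cdot v'>c_k-\epsilon$.
\end{lemma}

\emph{Proof.} Call two vectors adjacent if they satisfy this inequality. Replace $\beta_k$ by a slightly smaller value, keeping $\mu_k$ fixed. This gives a coupling $\pi'$ with density $f'$ such that $\lim\E_{\pi'}v\cdot v'>c_k-\epsilon$ and $\E_{\pi'}\log f'/L\to1-2\zeta$ for some $\zeta>0$. Let $\mathcal T$ be the set of adjacent pairs with $f'\le n^{1-\zeta}$. By Eq.~(\ref{c1}), $\pi'(\mathcal T^c)\le n^{-c}$.

All correlations in $\pi'$ are nonnegative. So $v$ and $v'$ are conditionally independent and identically distributed given a common Gaussian component. Jensen's inequality then gives $\pi'(U\times U)\ge\mu_k(U)^2$ for every measurable $U$. Fix $0<\theta<\min(c/2,\zeta/3)$. Whenever $\mu_k(U)\ge n^{-\theta}$,
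\begin{equation}\label{super}
\mu_k^{\otimes2}(U^2\cap\mathcal T)\ge(n^{-2\theta}-n^{-c})n^{\zeta-1}\ge n^{\theta-1}.
\end{equation}

We now use the exposure argument of Kleitman and Winston \cite{KW}. Reveal $s=\lceil\epsilon p\rceil$ vectors in order. Let $U_j$ be the set of points adjacent to none of the first $j$. Let $B_j\subset U_j$ consist of the points whose neighbors in $U_j$ have measure less than $n^{\theta-1}$. The adjacent pairs in $B_j^2$ have measure less than $n^{\theta-1}$, so Eq.~(\ref{super}) forces $\mu_k(B_j)<n^{-\theta}$.

Suppose no two of the $s$ vectors are adjacent. Then $v_{j+1}\in U_j$ for every $j$. Each time $v_{j+1}\notin B_j$, the measure of $U_j$ drops by at least $n^{\theta-1}$, which can happen at most $n^{1-\theta}$ times. Each event $v_{j+1}\in B_j$ has conditional probability at most $n^{-\theta}$. Summing over the subset of vectors and the set of such times bounds the failure probability by $4^pn^{-\theta(s-n^{1-\theta})}$. \done

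\emph{Induction over levels.} Consider lists of $p=n/2^k$ level-$k$ blocks. A set of lists is \emph{invariant} if it is preserved by permuting the blocks and by automorphisms of each tree. A sequence of sets is \emph{negligible} if its $Q_k^{\otimes p}$-measure is eventually at most $e^{-cnL}$ for some $c>0$. Let $\mathcal X_k$ be the list produced by the PRG. We prove:

\smallskip
$(H_k)$ \emph{For every invariant negligible sequence $E$, whp $\mathcal X_k\notin E$.}
\smallskip

This is a transfer from a planted model, in the spirit of \cite{ACO}. The statement $(H_0)$ is immediate. Assume $(H_k)$. By Lemma~\ref{L1} and Eq.~(\ref{c2}), there is a sequence $\epsilon_n\to0$ such that whp the blocks of $\mathcal X_k$ satisfy the conclusion of Lemma~\ref{L1} with $\epsilon=\epsilon_n$, and
\begin{equation}\label{l1}
\sum_{\rm blocks}\Big(\big||v|^2-V_k\big|+|q_k(v)-c_k|\Big)\le\epsilon_np.
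\end{equation}
Call a block good if it contains no exceptional unit and $||v|^2-V_k|\le\sqrt{\epsilon_n}$. All but $o(p)$ blocks are good. By (ii), the score of two good blocks is a fixed positive multiple of $v\cdot v'+e$, where whp $|e|\le\eta_n$ uniformly for some $\eta_n\to0$. The multiple is $2^k$ for covariance scores and $1/V_k$ for correlation scores.

Consider the first time, if any, that the algorithm merges two good blocks with $v\cdot v'<c_k-\epsilon_n-2\eta_n$. Since it picks the highest score, all pairs of good blocks then available have $v\cdot v'<c_k-\epsilon_n$. There are thus fewer than $\epsilon_np$ such blocks. Consequently, all but $o(p)$ merged pairs have $v\cdot v'\ge c_k-o(1)$. The remaining pairs contribute at least $-o(p)$ to $\sum v\cdot v'$, by Eq.~(\ref{l1}) and $2|v\cdot v'|\le|v|^2+|v'|^2$. Summing Eq.~(\ref{dens}) over the $p/2$ merged pairs, and using Eqs.~(\ref{means}) and (\ref{l1}), gives whp
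\begin{equation}\label{gain}
\sum_{\rm pairs}\log f_k(v,v')\ge\tfrac12pL-o(nL).
\end{equation}

Let $E$ be invariant and negligible at level $k+1$, with constant $c$. Let $E'$ be the part of $E$ on which $\prod_{\rm pairs}f_k\ge n^{p/2}e^{-cnL/2}$. It is invariant, and the definition of $Q_{k+1}$ gives
\begin{equation}
Q_k^{\otimes p}(E')\le n^{-p/2}e^{-cnL/2}.
\end{equation}
Let $E''$ consist of the level-$k$ lists that some perfect matching turns into a member of $E'$. There are at most $n^{p/2}$ matchings, so $E''$ is negligible. It is also invariant. By $(H_k)$, whp $\mathcal X_k\notin E''$, and hence $\mathcal X_{k+1}\notin E'$. By Eq.~(\ref{gain}), whp $\mathcal X_{k+1}\notin E\setminus E'$. This proves $(H_{k+1})$.

Finally, let $\Gamma$ be the $2^k\times2^k$ matrix with unit diagonal and off-diagonal entries given by the limits in Eq.~(\ref{gram}). The event
\[
\sum_{\rm blocks}\sum_{i,i'}|u_i\cdot u_{i'}-\Gamma_{ii'}|>\epsilon p
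\]
is invariant, and it is negligible by Eq.~(\ref{c2}). With $(H_k)$ and (ii), this gives the stated correlations. Since $|\hat C_{ij}|\le1$, the remaining $o(p)$ blocks do not affect the limit of $M_2$. That limit is $\sum_{i,i'}\Gamma_{ii'}=2^k(1+\sum_{j<k}c_j)=2^kV_k$. \done

\subsection{Appendix B: Monotonicity and limit of the flow}

We prove Theorem~\ref{T2}. Put $\nu(d\ell)=\sigma(d\ell)/\ell$, $\sigma_k=w_k\sigma/V_k$ and $r_k=\int\rho_k\,d\sigma_k$. Then $\alpha_k=1+\log_2(1+r_k)$ and
\begin{equation}\label{repl}
\sigma_{k+1}=\frac{1+\rho_k}{1+r_k}\,\sigma_k.
\end{equation}
Since $J$ is convex, $\rho_k(\ell)$ maximizes $\beta_k\ell w_k(\ell)\rho-J(\rho)$ over $\rho\in[0,1)$. Integrating against $\nu$ gives
\begin{equation}\label{var}
r_k=\max\Big\{\int\rho\,d\sigma_k:\ \int J(\rho)\,d\nu\le1\Big\}.
\end{equation}
The constraint does not depend on $k$. Using $\rho_k$ as a trial function at level $k+1$ yields
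\begin{equation}\label{fisher}
r_{k+1}\ge r_k+\frac{\operatorname{Var}_{\sigma_k}(\rho_k)}{1+r_k},
\end{equation}
an analogue of Fisher's theorem on natural selection. By induction, $w_k$ is nondecreasing and $\rho_k$ is strictly increasing in $\ell$. The variance is therefore positive unless $\sigma$ is a point mass. For a point mass at $1/m$, Eq.~(\ref{budget}) reads $mJ(r_k)=1$, so $r_k=R(m)$.

Let $r=\lim r_k>0$. Eq.~(\ref{budget}) gives $r_k\le\rho_k(\ell_*)\le R(m_*)$. It remains to show $r\ge R(m_*)$, and we may assume $r<1$. The variances in Eq.~(\ref{fisher}) tend to zero. Thus $t_k(\ell)=\beta_k\ell w_k(\ell)$ tends to $t=r/(1-r^2)$ in $\sigma_k$-probability.

Fix $0<b<b'<\ell_*$. By Eq.~(\ref{repl}), $\sigma_k((0,b])$ is nonincreasing in $k$. Suppose its limit is positive. Then $t_k(b)\ge t-o(1)$, so $t_k\ge(b'/b)t-o(1)$ on $[b',\ell_*]$. On that interval, $\rho_k\ge r+c$ for some $c>0$ and all large $k$. By Eq.~(\ref{repl}) its positive mass grows geometrically, which is impossible. Hence $\sigma_k((b,\ell_*])\to1$.

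In Eq.~(\ref{var}), take the trial function equal to $R(\nu((b,\ell_*]))$ on $(b,\ell_*]$ and zero elsewhere. Letting $k\to\infty$ and then $b\uparrow\ell_*$ gives $r\ge R(m_*)$. \done

\subsection{Appendix C: From spectra to profiles}

\begin{lemma}\label{L2}
Let $C$ be a random positive definite $N\times N$ matrix whose law is invariant under orthogonal conjugation. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C/\tr C$, and let $\hat C$ be the correlation matrix of the first $n\le N$ coordinates. If (i) holds for a profile $\sigma$, then so does (ii). If the limit in (i) is $\delta_0$, then $\hat C_{ij}\to\delta_{ij}$ uniformly outside $o(n)$ units, and so $M_2(K)\to K$.
\end{lemma}

\emph{Proof.} The matrix $NC/\tr C$ is the Gram matrix of the vectors $\tilde u_i=(\sqrt{N\lambda_a}\,O_{ia})_a$, where $O$ is Haar orthogonal and independent of the eigenvalues.

In the first case let $d=\lceil L^2\rceil$. Modes $a>d$ have $L\lambda_a\le1/L$. Their total weight tends to zero, because $\sigma$ has no atom at zero. The first $d$ columns of $\sqrt NO$ can be realized as $\Xi(\Xi^T\Xi/N)^{-1/2}$, with $\Xi=(\xi_{ia})$ an $N\times d$ Gaussian matrix. We have $\E\|\Xi^T\Xi/N-I\|_F^2=O(d^2/N)$ and $d^3/N\to0$. It follows that $n^{-1}\sum_{i\le n}|\tilde u_i-u_i|^2\to0$. Given the weights, $|u_i|^2$ has mean one and variance at most $2\lambda_1\to0$. So all but $o(n)$ units have $|u_i|=1+o(1)$ and $|\tilde u_i-u_i|=o(1)$, which gives (ii).

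In the second case, choose $\epsilon_n\to0$ so slowly that the modes with $L\lambda_a>\epsilon_n$ have total weight $o(1)$. Deleting them changes all but $o(n)$ of the $\tilde u_i$ by $o(1)$. At a fixed unit vector $e$, the quadratic form of the remaining Gram matrix is distributed as $(N/|\xi|^2)\sum_a\lambda_a\xi_a^2$, with $\xi$ standard Gaussian in $\mathbb R^N$. By Bernstein's inequality, it differs from $\sum_a\lambda_a$ by more than a fixed $\epsilon$ with probability at most $n^{-3}$ for large $n$. A union bound over $e=e_i$ and $(e_i\pm e_j)/\sqrt2$ finishes the proof. \done

The law of each network covariance in Theorem~\ref{T3} is orthogonally invariant, so only its eigenvalues remain to be studied. Replacing $\hat C$ by a sample correlation matrix changes all entries by $O(\sqrt{L/T})$ whp, again by Bernstein's inequality and a union bound. This proves the last sentence of Theorem~\ref{T3}.

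\emph{Proof of Theorem~\ref{T3}(a).} In the symmetric case, $\|gW\|\to2g<1$. In the non-symmetric case, $\|W^j\|\le j+1+o(1)$ for each fixed $j$ \cite{BaiYin}, and we may choose $j$ with $(j+1)g^j<1$. In both cases $\sum_j\|(gW)^j\|$ is whp bounded by a constant. The Neumann series then shows that all singular values of $A+i\omega$ are comparable to $\sqrt{1+\omega^2}$, uniformly in $\omega$. Hence $C$ has bounded condition number for every $\tau_c$, and $L\lambda_1=O(L/N)\to0$. Apply Lemma~\ref{L2}. \done

\emph{Proof of Theorem~\ref{T4}.} Let $s_a\in[0,\|S\|_\infty]$ be the eigenvalues of the covariance operator of one unit on the observation window. By the Karhunen--Lo\`eve expansion, the time average of $x_ix_j$ is exactly $u_i\cdot u_j$, with $\lambda_a=s_a/T$. Szeg\H o's theorem and its continuous version \cite{Szego} state that
\[
\frac1T\sum_as_a^{p+1}\to\int S^{p+1}\frac{d\omega}{2\pi},\qquad p=0,1,\dots
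\]
For $m<\infty$, this is convergence of all moments in (i). The time average of $x_i$ and the squared norm $|u_i|^2$ both have variance $O(1/T)$. Centering and standardizing therefore change all but $o(n)$ vectors by $o(1)$, which gives (ii). For $m=\infty$, Bernstein's inequality gives $\max_{i,j}|u_i\cdot u_j-\delta_{ij}|\to0$, so $M_2(K)\to K$.

To obtain a prescribed profile $\sigma$, take $m=1$. Let $S$ be even and nonincreasing in $|\omega|$, such that $\{S>s\}$ has Lebesgue measure $2\pi\int_{\ell>s}\sigma(d\ell)/\ell$ for each $s>0$. \done

\subsection{Appendix D: The non-symmetric critical window}

Put $z=1/g$, $\delta=z^2-1$, $D=N\delta^2$, $Y=zI-W$ and $H=Y^TY$. Then $C=z^2H^{-1}$. Let $p_a$ be the eigenvalues of $\delta H^{-1}/N$.

\begin{lemma}\label{L3}
If $\delta\downarrow0$ and $D\to\infty$, however slowly, then $\sum_ap_a\to1$. Moreover, the measure with mass $p_a$ at each point $Dp_a$ converges weakly to the law of $X$.
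\end{lemma}

Since $\lambda_a=p_a/\sum_bp_b$ and $D/L\to m$, Lemmas~\ref{L2} and \ref{L3} give Theorem~\ref{T3}(b). We prove Lemma~\ref{L3} in two parts.

\emph{Total variance.} Let $\xi$ be an independent standard Gaussian vector and $F$ a bounded function. We keep the sign of the Jacobian, a familiar device in Kac--Rice calculations. The substitution $\xi=Yx$ gives
\begin{multline*}
\E\big[\operatorname{sgn}(\det Y)\,F(|Y^{-1}\xi|^2/N)\big]\\
=\int F(|x|^2/N)\,\E\big[\det Y\,e^{-|Yx|^2/2}\big]\frac{dx}{(2\pi)^{N/2}}.
\end{multline*}
By orthogonal invariance, we may take $x=\sqrt{Nq}\,e_1$ in the inner expectation. Given the first column, $\det Y$ has mean $z^{N-1}Y_{11}$. The inner expectation is therefore
\[
z^N(1+q)^{-N/2-1}\exp\Big(-\frac{Nz^2q}{2(1+q)}\Big).
\]
In radial coordinates, $(2\pi)^{-N/2}dx$ becomes $(N/2)^{N/2}q^{N/2-1}dq/\Gamma(N/2)$. Substituting $\chi=z^2q/(1+q)$ yields the exact identity
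\begin{multline}\label{sign}
\E\big[\operatorname{sgn}(\det Y)\,F(|Y^{-1}\xi|^2/N)\big]\\
=\E\Big[F\Big(\frac{\chi}{z^2-\chi}\Big)\mathbf 1_{\chi<z^2}\Big],
\end{multline}
where $N\chi$ is chi-squared with $N$ degrees of freedom.

Since $D\to\infty$, we have $(\chi-1)/\delta\to0$. Taking $F=1$ shows that $\det Y>0$ whp. Eq.~(\ref{sign}) then gives $\delta|Y^{-1}\xi|^2/N\to1$. Given $W$, this variable is distributed as $\sum_ap_a\xi_a^2$. Its conditional Laplace transform converges by bounded convergence, so $\sum_a\log(1+tp_a)\to t$ for every $t>0$. Comparing $t=1$ and $t=2$ gives
\[
\sum_a\log\Big(1+\frac{p_a^2}{1+2p_a}\Big)\to0.
\]
Hence $\max_ap_a\to0$, and therefore $\sum_ap_a\to1$.

\emph{Shape of the spectrum.} Fix $s>0$; constants may now depend on $s$. Set $h=s\delta^3$, $G=(H+h)^{-1}$ and
\[
y=\frac{\tr G}N,\quad b_j=\frac{\tr YG^j}N,\quad d_j=\frac{\tr HG^j}N.
\]
Then $d_1=1-hy$, and $0\le d_j\le h^{2-j}y$ for $j\ge2$. We need the limit of
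\begin{equation}
x:=\delta y=\sum_a\frac{p_a}{1+sDp_a}.
\end{equation}
For a matrix function $U$ of $W$, write $\dv U=\sum_{i,l}\partial U_{il}/\partial W_{il}$. With $E_{il}$ the matrix units, $\partial G/\partial W_{il}=G(E_{li}Y+Y^TE_{il})G$. This gives $\nabla y=2YG^2/N$ and
\begin{equation}\label{div}
\begin{aligned}
\dv G&=Nb_2+N^2yb_1,\\
\dv(YG)&=Nd_2-N^2hy^2.
\end{aligned}
\end{equation}
For smooth $F=F(y)$, Gaussian integration by parts reads
\[
N\,\E[F\tr W^TU]=\E[F\dv U+F'\tr((\nabla y)^TU)].
\]
Applying it to $U=G$ and $U=YG^j$ gives
\begin{align}
\E F[zy-(1+y)b_1]&=\E\Big[\frac{Fb_2}N+\frac{2F'b_3}{N^2}\Big],\label{loop1}\\
\E F[zb_j-d_j]&=\frac{\E[F\dv(YG^j)+2F'd_{j+2}]}{N^2}.\label{loop2}
\end{align}
Add $z$ times Eq.~(\ref{loop1}) to Eq.~(\ref{loop2}) with $j=1$ and test function $\tilde F=(1+y)F$. The terms in $b_1$ cancel, leaving
\begin{multline}\label{loop}
\E F\big[x-1+sx(x+\delta)^2\big]\\
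=\E\Big[\frac{zFb_2+\tilde Fd_2}{N}+\frac{2zF'b_3+2\tilde F'd_3}{N^2}\Big].
\end{multline}

Take $F=f(x)$ with $f,f',f''$ bounded, so that $F'=\delta f'(x)$. The bounds on $d_2$ and $d_3$ show that their terms are $O(D^{-1})\,\E(1+x^2)$. For $b_2$ and $b_3$ we use Eq.~(\ref{loop2}) again. Differentiating the second line of Eq.~(\ref{div}) in $h$, and using $\tr G^j\le Nh^{1-j}y$, gives
\[
\dv(YG^j)=O\big(h^{1-j}(Ny+N^2hy^2)\big),\quad j=2,3.
\]
So for $\phi=f$ or $\phi=f'$, Eq.~(\ref{loop2}) bounds $|\E[\phi(x)b_j]|$ by a constant times
\[
h^{1-j}\,\E\Big[hy+hy^2+\frac yN+\frac{\delta y}{N^2h}\Big].
\]
The four terms in brackets equal $s\delta^2x$, $s\delta x^2$, $\delta x/D$ and $\delta x/(sD^2)$. The bound is thus $O(\delta^{4-3j})\,\E(1+x^2)$. Consequently, the $b_2$ and $b_3$ terms of Eq.~(\ref{loop}) are respectively $O(D^{-1})$ and $O(D^{-2})$ times $\E(1+x^2)$. We conclude that
\begin{equation}
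\E f(x)\big[x-1+sx(x+\delta)^2\big]=O(D^{-1})\,\E(1+x^2).
\end{equation}

Since $x\ge0$, the choice $f=1$ shows that $\E x^3$ stays bounded. Let $x_s$ be the positive root of $x+sx^3=1$, and take $f(x)=\tanh(x-x_s)$. We obtain $\E[f(x)(x+sx^3-1)]\to0$. The integrand is at least $|x-x_s|\tanh|x-x_s|$, so $x\to x_s$.

The generating function of the Fuss--Catalan numbers satisfies the same cubic, so $x_s=\E(1+sX)^{-1}$. Convergence of these transforms for all $s>0$, together with convergence of the total mass, proves Lemma~\ref{L3}. \done

\subsection{Appendix E: The symmetric critical window}

We prove Theorem~\ref{T3}(c). Let $\omega_1\ge\omega_2\ge\cdots$ be the GOE eigenvalues. We use three known facts. First, $N^{2/3}(\omega_1-2)$ is tight \cite{TW}. Second, if $j\to\infty$ with $j=O(\log N)$, then $(2-\omega_j)(3\pi j/2N)^{-2/3}\to1$ \cite{ORourke}. Third, the expected number of eigenvalues in any half-line differs from its semicircle value by $O(1)$, uniformly in the half-line \cite{TTK}.

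Put $t_j=g(2-\omega_j)/\varepsilon$ and $D=N(2\varepsilon)^{3/2}\sim mL$. The three facts give, respectively,
\begin{gather*}
t_1\to0,\qquad
\frac{\#\{j:t_j\le t\}}D\to\frac{2t^{3/2}}{3\pi}\quad(t>0),\\
\E\,\#\{j:t_j\le t\}=O(Dt^{3/2})\quad\text{uniformly in }t\ge1.
\end{gather*}
In particular, the network is whp stable. Summing the last bound over dyadic intervals gives
\begin{equation}\label{tail}
D^{-1}\,\E\sum_{t_j>M}t_j^{-2}=O(M^{-1/2}).
\end{equation}
The eigenvalues of $A$ are $\varepsilon(1+t_j)$. For finite $\tau_c$, Eq.~(\ref{cov}) gives $C=\pi[A(I+\tau_cA)]^{-1}$, while $C=A^{-2}$ for $\tau_c=\infty$.

If $\kappa<\infty$, the eigenvalues of $C$ are proportional to $(1+o(1))\psi(t_j)$, uniformly in $j$. Since $\psi(t)=O(t^{-2})$, the counting limit and Eq.~(\ref{tail}) give
\[
\frac1D\sum_j\psi(t_j)f(\psi(t_j))\to\int_0^\infty\psi f(\psi)\frac{\sqrt t\,dt}{\pi}
\]
for every bounded continuous $f$. For $f=1$ the integral equals one. Hence $L\lambda_j=(1+o(1))\psi(t_j)/m$, and (i) holds with the stated profile.

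If $\kappa=\infty$, the eigenvalues are proportional to $[(1+t_j)(1+\varepsilon\tau_c(1+t_j))]^{-1}$. The largest of these numbers tends to one. For every $M$, their sum is at least $(1-o(1))D\int_0^M\sqrt t\,dt/[\pi(1+t)]$. The integral diverges as $M\to\infty$, so $L\lambda_1\to0$. Lemma~\ref{L2} completes both cases. \done

\end{document}
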